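\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\class}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{General Agents Contain a Short List of World Models,\\ for Every Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that performs well on many goals reveals information about its environment. In \cite{cifuentes} it was proved that a stochastic agent that is $\delta$-optimal on goals of depth $O(n)$ determines the transitions of a partially observable environment up to error $O(1/\sqrt n)$. That theorem requires $\delta<\frac12$, and goals that refer to the hidden states.

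We treat every $\delta<1$. For $\delta\ge\frac12$ no single model can be extracted, but the agent determines a finite \emph{list} of models, one of which has error $O(1/n)$ in all entries at once. With $A$ actions and $\delta<1-1/A$, the optimal length of the list is exactly $\lfloor 1/(1-\delta)\rfloor$. For larger $\delta$ it grows as a power of the number of observations, and we find the exponent. We then obtain the same list lengths and the same rate for the observable dynamics of any finite communicating environment, from goals that only offer a choice among a bounded number of observation-action trajectories.
\end{abstract}

\section{Introduction}

An agent can be trained to pursue goals without ever being given a model of its environment. It is natural to ask whether such a model is nevertheless implicit in its behaviour. Richens et al.~\cite{richens} answered this for deterministic agents in fully observable environments. If the agent attains a fraction $1-\delta$ of the optimal success probability on all goals of depth $n$, its choices determine the transition probabilities up to $O(1/\sqrt n)$. This holds for every $\delta<1$, so it covers agents that usually fail.

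Cifuentes~\cite{cifuentes} extended the theorem to stochastic agents and partially observable environments, with two restrictions. The first is $\delta<\frac12$, which is attributed there to the use of goals with two alternatives. The second is that goals refer to hidden states and allow unlimited time. The case of goals stated in terms of observations was left open. Goyal and Yadav~\cite{goyal} have since shown that a \emph{deterministic} agent that is competent on such goals at \emph{all} depths determines the stationary law of the observations.

In this work we remove both restrictions. The first can only be removed by changing the conclusion. An agent that tosses a coin between the optimal policies of two unrelated environments is $\frac12$-optimal in both, so no estimator can tell which is the true one. More generally, an agent can hedge among $K=\lfloor 1/(1-\delta)\rfloor$ environments. We prove that, when there are more than $K$ actions, it cannot hedge among more: its first actions determine $K$ transition kernels, one of which is within $O(1/n)$ of the truth. For $\delta<\frac12$ this is a single estimate, and under the hypotheses of \cite{cifuentes} the error improves from $O(1/\sqrt n)$ to
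\[
\frac{14}{n}\Big(1+\log\frac{2}{1-2\delta}\Big).
\]
With fewer actions a second effect appears. If $A$ is the number of actions, the agent can afford to guess its first $d=\lfloor\log_A\frac1{1-\delta}\rfloor$ moves, and it learns from what it sees in the meantime. We show that the optimal list length is then of order $|O|^d$, where $O$ is the set of observations.

Our second result concerns goals stated in observations. It assumes competence only on goals of the form ``make one of these few trajectories of length at most $n$ happen''. We obtain a list of the same length, one member of which gives the stationary law of $\ell$ consecutive observations with error $O(\ell/n)$. The environment may be periodic, may have zero entries in its kernels, and need not have a reset. When there are more than $K$ actions, $K+1$ trajectories per goal suffice and $K$ do not.

Section~\ref{sec:def} fixes the framework and Section~\ref{sec:prev} reviews earlier results. Section~\ref{sec:new} contains the two theorems and the matching lower bounds. Section~\ref{sec:conc} discusses what remains open.

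\section{Basic definitions}\label{sec:def}

We use the framework of \cite{richens,cifuentes}. Logarithms are natural unless a base is shown.

\begin{definition}
An \textbf{environment} is a tuple $M=(\states,\actions,P,O,\Omega,b)$ of finite sets of states, actions and observations, a transition kernel $P(s'|s,a)$, an observation kernel $\Omega(o|s)$ and an initial distribution $b$. We assume $A:=|\actions|\ge2$ and that $M$ is \textbf{communicating}: every state can be reached from every other with positive probability. It is \textbf{fully observable} if the observation equals the state.
\end{definition}

A \textbf{history} is a sequence $h=o_0a_0\ldots a_{t-1}o_t$, and a \textbf{policy} $\sigma$ assigns to each history a distribution $\sigma(\cdot|h)$ on actions. A run is generated by $s_0\sim b$, $o_t\sim\Omega(\cdot|s_t)$, $a_t\sim\sigma(\cdot|o_0a_0\ldots o_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. We write $\sigma[h]$ for the product of the probabilities that $\sigma$ gives to the actions along $h$.

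\begin{definition}
A \textbf{sequential goal} $\langle\varphi_1,\ldots,\varphi_m\rangle$ is a sequence of basic goals $\top[V]$, $\bigcirc[V]$ or $\Diamond[V]$ with $V\subseteq\states\times\actions$. They are checked in order, using a time $t$ that starts at $0$:
\begin{itemize}
\item $\top[V]$ requires $(s_t,a_t)\in V$;
\item $\bigcirc[V]$ increases $t$ by one and then requires $(s_t,a_t)\in V$;
\item $\Diamond[V]$ moves $t$ to the first $t'\ge t$ with $(s_{t'},a_{t'})\in V$, and fails if there is none.
\end{itemize}
A \textbf{state goal} is the disjunction of a finite set of sequential goals. Its \textbf{width} is their number and its \textbf{depth} is their largest length. \textbf{Observation goals} are defined in the same way with $o_t$ in place of $s_t$.
\end{definition}

Let $\Psi_n$ be the set of state goals of depth at most $n$. A \textbf{word} is an element of $(O\times\actions)^*$, and its length is its number of pairs. We identify a word with the observation goal $\langle\top[\cdot],\bigcirc[\cdot],\ldots,\bigcirc[\cdot]\rangle$ which says that the run begins with these pairs. Let $\Phi_{n,k}$ be the set of disjunctions of at most $k$ words of length at most $n$.

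\begin{definition}
An \textbf{agent} $\pi$ assigns a policy $\pi_\psi$ to each goal $\psi$. It is \textbf{$\delta$-optimal} for a set of goals $\Phi$ in $M$ if
\[
\Pr\nolimits_M(\psi|\pi_\psi)\ge(1-\delta)\sup_\sigma\Pr\nolimits_M(\psi|\sigma)\qquad\text{for all }\psi\in\Phi .
\]
\end{definition}

In \cite{cifuentes} this is required from every initial state, which implies our condition for every $b$.

A \textbf{query} returns the distribution $\pi_\psi(\cdot|h)$ for a chosen goal and history. The estimator knows $\delta$, $n$ and the sets in which goals and histories are written, and it never interacts with the environment. For state goals it also knows the law $\lambda$ of $o_0$. This is implicit in \cite{cifuentes}, where the probability of the first action is an average over $o_0$. Without it, the first observation could simply name the environment. For observation goals it is enough to know one value $o^*$ that $o_0$ takes with positive probability.

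\begin{example}\label{ex:coin}\normalfont
For $p\in(0,1)$, the \emph{coin environment} $M_p$ has states $\{0,1\}$ and starts at $0$. The next state is $1$ with probability $p$, whatever the current state and action. We use a fully observable version, and a \emph{blind} version with a single observation.
\end{example}

\begin{example}\label{ex:mix}\normalfont
Given policies $\sigma_1,\ldots,\sigma_k$, define their \emph{mixture} by
\[
\sigma(a|h)=\frac{\sum_i\sigma_i[h]\,\sigma_i(a|h)}{\sum_i\sigma_i[h]},
\]
and arbitrarily when the denominator vanishes (this is Kuhn's construction~\cite{kuhn}). Then $\sigma[h]=\frac1k\sum_i\sigma_i[h]$. Hence, in every environment and for every goal, the success probability of $\sigma$ is the average of those of the $\sigma_i$.
\end{example}

\section{Previous results}\label{sec:prev}

The statement that we improve is the following.

\begin{theorem}[{\cite[Theorems 2 and 3]{cifuentes}}]\label{thm:old}
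Let $\delta<\frac12$ and $L=\log\frac{2(1-\delta)}{1-2\delta}$. From an agent that is $\delta$-optimal for $\Psi_{2n+1}$, each $p=P(s'|s,a)$ can be estimated with error at most
\[
\sqrt{\frac{2p(1-p)L}{n}}+\frac{2L}{3n}+\frac1n .
\]
\end{theorem}

For deterministic agents with $\delta<\frac12$, \cite[Theorem 4]{cifuentes} gives error $O(\log n/n)$ from goals of width $2$, and Lu et al.~\cite{lu} give $O(1/n)+O(\delta)$ on individual transitions. Nayebi~\cite{nayebi} allows stochastic agents and assumes only an average regret bound. His error bounds contain a term that depends on the regret and does not vanish with the depth.

For observation goals the closest work is \cite{goyal}. Besides the identification result mentioned above, it bounds at finite depth the likelihood ratios between two environments that explain the same deterministic agent, when $\Omega$ is strictly positive. None of these results gives vanishing error for stochastic agents with $\delta\ge\frac12$.

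We will reuse the goals behind Theorem~\ref{thm:old}. A \textbf{trial} is a triple $(s,a,s')$. A \textbf{test} $T$ of length $m$ is a sequence of trials $(s^j,a^j,s'^j)_{j\le m}$ together with a nonempty set $W\subseteq\{0,1\}^m$. Its value $v_P(T)$ is the probability that independent bits with means $P(s'^j|s^j,a^j)$ form a string in $W$. Values multiply when tests are concatenated. For an action sequence $\alpha=\alpha(0)\ldots\alpha(d)$ let
\[
\gamma(\alpha,T)=\bigvee_{w\in W}\big\langle\top[\actions=\alpha(0)],\bigcirc[\actions=\alpha(1)],\ldots,\bigcirc[\actions=\alpha(d)],\varphi_1,\varphi_1^{w_1},\ldots,\varphi_m,\varphi_m^{w_m}\big\rangle,
\]
where $\varphi_j=\Diamond[\{(s^j,a^j)\}]$, $\varphi_j^1=\bigcirc[\states=s'^j]$ and $\varphi_j^0=\bigcirc[\states\ne s'^j]$. This goal has depth $2m+d+1$. The next lemma is a mild extension of \cite[Lemma 6]{richens}, and the use of the uniform policy comes from \cite{cifuentes}.

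\begin{lemma}\label{lem:test}
Every policy $\sigma$ satisfies $\Pr(\gamma(\alpha,T)|\sigma)\le\Pr(a_0\ldots a_d=\alpha\,|\,\sigma)\,v_P(T)$, and some policy succeeds with probability $v_P(T)$.
\end{lemma}

\begin{proof}
Put $t_0=d-1$, and let $t_j$ be the first time after $t_{j-1}$ at which $(s^j,a^j)$ occurs. Let $X_j$ indicate that $s_{t_j+1}=s'^j$. If $t_j=\infty$, let $X_j$ be a fresh bit of mean $P(s'^j|s^j,a^j)$. Given the earlier bits and the run up to and including the action at time $t_j$, the bit $X_j$ has mean $P(s'^j|s^j,a^j)$. So the bits are independent of each other and of $a_0\ldots a_d$. The goal holds exactly when $a_0\ldots a_d=\alpha$, all $t_j$ are finite and $X\in W$, which gives the inequality. If $\alpha$ is followed by uniformly random actions, the state-action pairs form a finite irreducible chain, so all $t_j$ are finite almost surely.
\end{proof}

\section{New results}\label{sec:new}

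Fix $\delta\in[0,1)$, and let
\[
K=\Big\lfloor\frac1{1-\delta}\Big\rfloor,\qquad d=\Big\lfloor\log_A\frac1{1-\delta}\Big\rfloor,\qquad \beta=1-\delta-A^{-(d+1)}>0 .
\]
The conditions $d=0$, $\delta<1-1/A$ and $A\ge K+1$ are equivalent. Define
\begin{equation}\label{eq:N}
(N,\theta)=\begin{cases}\big(K+1,\ \frac1{K+1}\big)&\text{if }d=0,\\[3pt]
\big(\lceil16(A|O|)^d/\beta^2\rceil,\ A^{-(d+1)}+\frac\beta2\big)&\text{if }d\ge1,\end{cases}
\qquad R=\frac{N-1}{1-\delta-\theta}.
\end{equation}
In both cases $\theta<1-\delta$ and $R\ge1$.

\subsection{Stochastic policies with arbitrary regret}

\begin{theorem}\label{thm:state}
Let $\delta\in[0,1)$, and let $\pi$ be a possibly stochastic agent that is $\delta$-optimal for $\Psi_{2n+d+1}$ in a possibly partially observable environment with kernel $P$. Finitely many queries, on histories with at most $d$ actions, determine a list of at most $N-1$ kernels. One of them, $\hat P$, satisfies
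\[
\max_{s,a,s'}|\hat P(s'|s,a)-P(s'|s,a)|\le\frac{7N(N-1)(1+\log R)}{n}.
\]
In particular, the list has at most $K$ members if $\delta<1-1/A$. If $\delta<\frac12$ it has one member, whose error is at most $14\big(1+\log\frac2{1-2\delta}\big)/n$.
\end{theorem}

Returning a list when a unique answer is impossible is the idea of list decoding; see \cite{charikar} for its use in statistics. To prove the theorem we take $N$ well separated environments and build one goal with $N$ branches, such that branch $i$ is by far the best in environment $i$. Each branch begins with a prescribed sequence of $d+1$ actions. The first lemma chooses these sequences so that no policy can enter the right branch often enough in all $N$ environments.

A \textbf{responder} $\rho$ gives a distribution $\rho(\cdot|h,a)$ of the next observation for each history and action. Every environment defines a responder by conditioning, with arbitrary values on impossible histories.

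\begin{lemma}\label{lem:codes}
Let $\rho_1,\ldots,\rho_N$ be responders, and let $o_0$ have the same law $\lambda$ for all of them. There are $\alpha_1,\ldots,\alpha_N\in\actions^{d+1}$ with the following property: for every policy there is an $i$ such that, against $\rho_i$, the policy begins with $\alpha_i$ with probability at most $\theta$.
\end{lemma}

\begin{proof}
If $d=0$, take $N\le A$ distinct actions. Their probabilities do not depend on the responder, and they sum to at most $1$.

If $d\ge1$, choose all letters $\alpha_i(t)$ independently and uniformly. For a policy $\sigma$, let $U_t$ be the average over $i$ of the probability that its first $t$ actions against $\rho_i$ agree with $\alpha_i$. Thus $U_0=1$. Fix $t\le d$. For $h=o_0a_0\ldots o_t$ put
\begin{align*}
w_i(h)&=\prod_{u<t}\one[a_u=\alpha_i(u)]\,\rho_i(o_{u+1}|o_0a_0\ldots o_u,a_u),\\
Z(h,a)&=\sum_i w_i(h)\big(\one[\alpha_i(t)=a]-1/A\big).
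\end{align*}
Summing over histories with $t$ actions,
\begin{align*}
U_{t+1}-\frac{U_t}A&=\frac1N\sum_h\lambda(o_0)\sigma[h]\sum_a\sigma(a|h)Z(h,a)\\
&\le\frac1N\sum_h\lambda(o_0)\Big(\sum_aZ(h,a)^2\Big)^{1/2}=:D_t ,
\end{align*}
and $D_t$ does not depend on $\sigma$.

Condition on the letters in positions before $t$. The terms of $Z(h,a)$ are then independent and centred, so $\mathbb E\sum_aZ(h,a)^2\le\sum_iw_i(h)^2\le\sum_iw_i(h)$. For each $o_0$ there are $(A|O|)^t$ histories, and the sum of $\sum_iw_i(h)$ over them is $N$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\mathbb ED_t\le\sqrt{(A|O|)^t/N}\le\beta/4 .
\]
Hence some choice of letters has $\sum_{t=0}^dA^{t-d}D_t\le\beta/2$. For this choice, every policy has $U_{d+1}\le A^{-(d+1)}+\beta/2=\theta$.
\end{proof}

Next we separate two values of one transition probability. As in \cite[Theorem 4]{cifuentes}, we compare two very unlikely events. Grouping the trials into blocks avoids the factor $\log n$ that arises there. For a test that repeats a single trial, write $v_x$ for its value when the trial has success probability $x$.

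\begin{lemma}\label{lem:cross}
Let $0\le q<p\le1$ and $R\ge1$. There are tests $E,F$ of length at most $14(1+\log R)/(p-q)$, repeating a single trial, such that
\[
v_p(E)>R\,v_p(F),\qquad v_q(F)>R\,v_q(E),
\]
and $\max\{v_x(E),v_x(F)\}>0$ for all $x\in[0,1]$.
\end{lemma}

\begin{proof}
Complementing the outcomes and exchanging $E$ and $F$ replaces $(p,q)$ by $(1-q,1-p)$, so we may assume $q\le\frac12$. Let $\varepsilon=p-q$ and $k=\lfloor1/p\rfloor$, so that $k\le1/\varepsilon$. A block of $k$ trials contains a success with probability $g(x)=1-(1-x)^k$. Since $p>\frac1{k+1}$ we have $g(p)\ge\frac12$. Since $q\le\min\{\frac12,\frac1k\}$ we have $g(q)\le\frac34$. So we can choose $z\in[g(q),g(p)]\cap[\frac12,\frac34]$.

Let $m=\lfloor\log(2R^2)/(k\varepsilon)\rfloor+1$, and let $F$ ask for $km$ failures in a row. Then $y:=v_q(F)$ lies in $[4^{-m},1]$, and
\[
v_p(F)\le(1-\varepsilon)^{km}y<\frac y{2R^2}.
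\]
Let $r\ge1$ be the least integer with $z^r<y/R$, so that $z^r\ge y/(2R)$. Let $E$ ask for a success in each of $r$ consecutive blocks. Then $v_q(E)\le z^r<y/R$ and $v_p(E)\ge z^r>R\,v_p(F)$.

The length of $F$ is $km\le(1.7+2\log R)/\varepsilon$. From $(3/4)^{r-1}\ge4^{-m}/R$ we get $r\le1+5m+4\log R$, so the length of $E$ is $kr\le(9.5+14\log R)/\varepsilon$. Finally, $v_x(E)>0$ for $x>0$ and $v_x(F)>0$ for $x<1$.
\end{proof}

Adapting a notion from \cite{goyal}, we call an environment \textbf{compatible} with $\pi$ on $\Phi$ if it has a $\delta$-optimal agent for $\Phi$ that agrees with $\pi$ on all goals in $\Phi$ and all histories with at most $d$ actions. If $\Phi$ is finite, the compatible environments are determined by finitely many queries.

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Let $\varepsilon$ be the stated error bound. The \emph{candidates} are the environments on $\states,\actions,O$ in which $o_0$ has law $\lambda$ and which are compatible with $\pi$ on $\Psi_{2n+d+1}$. The true environment is a candidate. We claim that there are no $N$ candidates whose kernels pairwise differ by more than $\varepsilon$ in some entry. Given the claim, we output a maximal family of candidates with this separation. It has at most $N-1$ members, and by maximality one of them is within $\varepsilon$ of $P$.

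Suppose that $M_1,\ldots,M_N$ contradict the claim, and write $v_i$ for values in $M_i$. For each pair $\{i,j\}$, apply Lemma~\ref{lem:cross} to an entry on which their kernels differ by more than $\varepsilon$. This gives two tests of length at most $n/\binom N2$. We now let \emph{every} environment choose from \emph{every} pair, in the spirit of a Scheff\'e tournament~\cite{devroye}. Let $T_i$ be the concatenation, over all pairs, of whichever of the two tests has the larger value under $v_i$. Then $T_i$ has length at most $n$, and $v_i(T_i)>0$.

Let $j\ne i$. Under $v_i$, each factor of $T_i$ is at least as valuable as the corresponding factor of $T_j$. For the pair $\{i,j\}$ it is more than $R$ times as valuable. Therefore $v_i(T_i)>R\,v_i(T_j)$.

Apply Lemma~\ref{lem:codes} to the responders of the $M_i$, and let $\xi=\bigvee_j\gamma(\alpha_j,T_j)\in\Psi_{2n+d+1}$. Let $x_i$ be the probability that $\pi_\xi$ begins with $\alpha_i$ in $M_i$. By compatibility, some $\delta$-optimal policy for $\xi$ in $M_i$ does so with the same probability. Lemma~\ref{lem:test} and a union bound give
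\begin{equation}\label{eq:key}
(1-\delta)\,v_i(T_i)\le x_i\,v_i(T_i)+\sum_{j\ne i}v_i(T_j)<\Big(x_i+\frac{N-1}R\Big)v_i(T_i).
\end{equation}
By \eqref{eq:N} this means $x_i>\theta$ for every $i$, contradicting Lemma~\ref{lem:codes}.
\end{proof}

Note that the list consists of whole kernels. A separate list for each entry would leave exponentially many ways of combining the entries.

\subsection{Goals phrased in observations}

We first say what is to be recovered. Let $P_a$ be the transition matrix of action $a$, and let $\Omega_o$ be the diagonal matrix with entries $\Omega(o|s)$. For a word $w=o_1a_1\ldots o_\ell a_\ell$ put
\[
M[w]=\Omega_{o_1}P_{a_1}\cdots\Omega_{o_\ell}P_{a_\ell}.
\]
If the state has distribution $x$ and the actions of $w$ are played, the observations of $w$ appear with probability $xM[w]\one$. The matrix $Q=\frac1A\sum_aP_a$ is irreducible, so it has a unique stationary distribution $b_M^*$. The \textbf{stationary law} of $M$ is
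\[
\mu_M(w)=b_M^*M[w]\one .
\]
This is the object identified in \cite{goyal}. Let $\dist_\ell(M,M')$ be the largest total variation distance between $\mu_M$ and $\mu_{M'}$ on the words with a given action sequence of length $\ell$.

For an integer $c\ge2$, let $\class_c$ be the class of environments on $\actions$ and $O$ with at most $c$ states in which every \emph{nonzero} entry of $P$ and $\Omega$ is at least $1/c$. The initial distribution is arbitrary. Every environment belongs to some $\class_c$.

\begin{theorem}\label{thm:obs}
For every $\delta\in[0,1)$ and $c\ge2$ there is a constant $C=C(c,\delta,A,|O|)$ with the following property. Let $\pi$ be a possibly stochastic agent that is $\delta$-optimal for $\Phi_{n,N}$ in $M\in\class_c$. Given $c$ and $o^*$, finitely many queries on histories with at most $d$ actions determine a list of at most $N-1$ environments in $\class_c$. One of them, $\hat M$, satisfies
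\[
\dist_\ell(M,\hat M)\le\frac{C\ell}n\qquad\text{for all }\ell\ge1 .
\]
In particular, if $\delta<1-1/A$, the goals have width at most $K+1$ and the list has at most $K$ members.
\end{theorem}

The difficulty is that trials can no longer be repeated, since a goal cannot ask for a return to a hidden state. In place of the value of a test we use
\[
v_M(w)=\max_s\,(M[w]\one)(s).
\]
The \textbf{support} of $M$ is $L_M=\{w:v_M(w)>0\}$. We have $v_M\le1$ and $v_M(ww')\le v_M(w)v_M(w')$, so every contiguous subword of a word in $L_M$ is also in $L_M$. If $M\in\class_c$, every nonzero entry of $M[w]$ is at least $c^{-2|w|}$.

\begin{lemma}\label{lem:structure}
There is an integer $B\ge1$, depending only on $c$, $A$ and $|O|$, such that the following hold for all $M,M'\in\class_c$.
\begin{enumerate}
\item[(a)] For every nonnegative row vector $x$ and word $w$, there is a word $u$ with $|u|\le c$ and $xM[uw]\one\ge(x\one)\,v_M(w)/B$.
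\item[(b)] If $L_M\not\subseteq L_{M'}$, then $L_M\setminus L_{M'}$ contains a word of length at most $B$. Moreover, for every integer $t\ge1$, some $z\in L_{M'}$ has $|z|\le Bt$ and $v_M(z)\le2^{-t}$.
\item[(c)] Either $v_M$ takes only the values $0$ and $1$, or there is an action sequence of length at most $B$ such that $v_M(z)\le\frac12$ for every word $z$ with these actions.
\item[(d)] For every $\ell$ and all state distributions $x$ in $M$ and $x'$ in $M'$, there is an action sequence of length at most $\ell+2c$ for which the laws of the observations from $x$ and from $x'$ are at total variation distance at least $\dist_\ell(M,M')/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $s$ with $x(s)\ge x\one/c$, and a state $s'$ that attains $v_M(w)$. A shortest path from $s$ to $s'$, labelled with possible observations, gives a word $u$ with $M[u](s,s')\ge c^{-2c}$.

For (b) and (c) we use the following construction. Given a state $s^*$ and an action sequence $\alpha^*$, there is an action sequence $\alpha$ such that, from \emph{every} initial state, with positive probability the run is at $s^*$ when some copy of $\alpha^*$ begins. To build $\alpha$, treat the initial states in turn. For each one, pick a state that it can reach under the sequence built so far, append actions that can lead from that state to $s^*$, and append $\alpha^*$.

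(b) Take a shortest $w\in L_M\setminus L_{M'}$. Apply the construction in $M$ to the actions of $w$ and a state from which $w$ is possible. From every state of $M$, playing $\alpha$ can then produce a word that contains $w$. No word of $L_{M'}$ contains $w$, so every $z\in L_{M'}$ with actions $\alpha$ has
\begin{equation}\label{eq:leak}
v_M(z)\le1-c^{-2|\alpha|}.
\end{equation}
Now take any word of $L_{M'}$ whose actions are $\alpha$ repeated $tc^{2|\alpha|}$ times. By submultiplicativity its value under $v_M$ is at most $2^{-t}$.

(c) Suppose that $0<v_M(w)<1$ for some $w$, and take a shortest such word. From a state $s^*$ where $w$ is possible, the actions of $w$ can produce at least two words. The construction gives a sequence $\alpha$ that can produce at least two words from every state. So \eqref{eq:leak} holds for all words with actions $\alpha$, and it suffices to repeat $\alpha$ a total of $c^{2|\alpha|}$ times.

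In (b) and (c), the length of $w$ depends only on which entries of the kernels are zero, and $|\alpha|\le c(c+|w|)$. There are finitely many patterns of zeros, so all lengths are bounded as claimed.

(d) The eigenvalue $1$ of $Q$ is simple. Let $\chi(z)$ be the polynomial $\det(zI-Q)/(z-1)$, scaled so that $\chi(1)=1$. By the Cayley--Hamilton theorem $\chi(Q)Q=\chi(Q)$, and also $\chi(Q)\one=\one$. Hence $\chi(Q)=\one b_M^*$. Define $Q'$ and $\chi'$ in the same way for $M'$. The product $H=\chi\chi'=\sum_{g\le2c}H_gz^g$ satisfies both $H(Q)=\one b^*_M$ and $H(Q')=\one b^*_{M'}$. For each number of states, the kernels in $\class_c$ form a compact set on which $\chi$ is continuous. So we may assume $\sum_g|H_g|\le B$.

Choose an action sequence of length $\ell$ and a set of observation sequences that attain $\dist_\ell(M,M')$. Let $f$ and $f'$ be the vectors of probabilities of this set from the states of $M$ and $M'$. Then
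\[
\dist_\ell(M,M')=|b_M^*f-b_{M'}^*f'|=\Big|\sum_gH_g\,\big(xQ^gf-x'(Q')^gf'\big)\Big| .
\]
So $|xQ^gf-x'(Q')^gf'|\ge\dist_\ell(M,M')/B$ for some $g\le2c$. This difference is an average over sequences of $g$ preliminary actions, and one of these sequences gives a difference at least as large in absolute value.
\end{proof}

Put $\Delta(M,M')=\sup_\ell\dist_\ell(M,M')/\ell$, which is at most $1$. The next lemma replaces Lemma~\ref{lem:cross}. Its first step adapts successive blocks to the current pair of beliefs, an idea used by Kiefer and Sistla~\cite{kiefer} to distinguish hidden Markov chains.

\begin{lemma}\label{lem:crossobs}
Let $M,M'\in\class_c$ have the same support, let $\Delta=\Delta(M,M')>0$, and let $R'\ge1$. The support contains words $E,F$ of length $O(1/\Delta)$ such that
\[
v_M(E)>R'\,v_M(F),\qquad v_{M'}(F)>R'\,v_{M'}(E).
\]
The implied constant depends only on $c$, $A$, $|O|$ and $R'$.
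\end{lemma}

\begin{proof}
Let $\nu(w)$ and $\nu'(w)$ be the probabilities of $w$ in $M$ and $M'$ when its actions are played from a uniformly random state. Thus $\nu\le v_M\le c\nu$ and $\nu'\le v_{M'}\le c\nu'$. Put $\kappa=1/(12B|O|)$ and $G=5c^2R'^2/\kappa$.

\emph{Step 1: a word with a large likelihood ratio.} Choose $\ell$ with $\dist_\ell(M,M')\ge\ell\Delta/2$, and let $\eta=\ell\Delta/(2B)\le1$. Given a word $X$ in the support, apply Lemma~\ref{lem:structure}(d) to the two conditional state distributions after $X$. The two laws of the continuation are at distance at least $\eta$. So some word $y$ of length at most $\ell+2c$ satisfies
\[
\nu(Xy)>0,\qquad\frac{\nu'(Xy)}{\nu'(X)}\le(1-\eta)\frac{\nu(Xy)}{\nu(X)} .
\]
Start from the empty word and do this $\lceil(\log G)/\eta\rceil$ times. We obtain a word $E$ in the support with
\[
\nu'(E)\le\nu(E)/G,\qquad|E|\le(\ell+2c)(1+\log G)/\eta=O(1/\Delta).
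\]

\emph{Step 2: a word of prescribed probability.} Since $0<v_{M'}(E)\le c/G<1$, Lemma~\ref{lem:structure}(c) provides an action sequence for $M'$. Repeat it forever in $M'$ from a uniformly random state, and let $Y_t$ be the random word formed by the first $t$ pairs. Any $2B$ consecutive steps contain a full copy of the sequence, so
\begin{equation}\label{eq:halve}
\nu'(Y_{t+2B})\le\nu'(Y_t)/2 .
\end{equation}
Let $\tau=\nu(E)/(4cR')$, and let $T$ be the first time with $\nu'(Y_T)<\tau$. By \eqref{eq:halve} and $\nu(E)\ge c^{-2|E|-1}$, we always have $T\le2B(1+\log_2(1/\tau))=O(1/\Delta)$.

The possible values of $Y_T$ follow the same action sequence, and none is a prefix of another. So their $\nu$-probabilities sum to at most $1$. This says that $\mathbb E[\nu(Y_T)/\nu'(Y_T)]\le1$, and hence $\Pr(\nu(Y_T)>3\nu'(Y_T))\le\frac13$.

Next we bound the overshoot. Given $Y_t$, each extension $y$ of it by one pair has probability $\nu'(y)/\nu'(Y_t)$, and there are at most $|O|$ extensions. Therefore
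\[
\Pr(\nu'(Y_T)<\kappa\tau)\le\mathbb E\sum_{t<T}\frac{|O|\kappa\tau}{\nu'(Y_t)}\le4B|O|\kappa=\frac13 .
\]
The second inequality holds because $\nu'(Y_{T-1})\ge\tau$ and, by \eqref{eq:halve}, $\nu'(Y_t)$ at least doubles every $2B$ steps backwards in time.

Thus some value $F$ of $Y_T$ has $\nu'(F)\ge\kappa\tau$ and $\nu(F)\le3\tau$. It lies in the support, and
\[
R'v_M(F)\le3cR'\tau<\nu(E)\le v_M(E),\qquad
R'v_{M'}(E)\le\frac{cR'\nu(E)}G<\kappa\tau\le v_{M'}(F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
The candidates are now the environments in $\class_c$ that are compatible with $\pi$ on $\Phi_{n,N}$ and give positive probability to $o_0=o^*$. Suppose that $M_1,\ldots,M_N$ are candidates with $\Delta(M_i,M_j)>\varepsilon>0$ for all $i\ne j$; in particular $\varepsilon<1$. We construct $N$ words of length at most $C/\varepsilon$, with $C$ depending only on $c,\delta,A,|O|$, and reach a contradiction if their disjunction belongs to $\Phi_{n,N}$. For $\varepsilon=C/n$ it does belong to $\Phi_{n,N}$. As before, a maximal separated family of candidates is then the required list.

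Write $v_i$, $L_i$ and $b_i$ for the value function, support and initial distribution of $M_i$. Let $R'=R|O|^dB^{N^2}$.

\emph{Step 1: the pieces.} We assign to each $i$ a sequence of at most $N^2$ words in $L_i$, called its pieces, of total length $O(1/\varepsilon)$. Let $V_j(i)$ be the product of $v_j$ over the pieces of $i$. We will have
\begin{equation}\label{eq:pieces}
V_j(j)>R'\,V_j(i)\qquad\text{for all }i\ne j .
\end{equation}
The tournament alone is not enough, because both words of a pair may be impossible in a third environment. We therefore group the indices by support, and treat each group after all groups whose supports strictly contain its own. If $i$ is in the group with support $L$, its pieces are:
\begin{enumerate}
\item for each pair of indices in the group, whichever of the two words from Lemma~\ref{lem:crossobs} has the larger value under $v_i$;
\item for each $j$ with $L\not\subseteq L_j$, a word in $L\setminus L_j$ of length at most $B$;
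\item for each $j$ with $L\subsetneq L_j$, a word $z\in L$ with $v_j(z)<V_j(j)/R'$.
\end{enumerate}
Pieces of the last two kinds are chosen once for the whole group. They exist by Lemma~\ref{lem:structure}(b). For the third kind, the pieces of $j$ are already defined. If their total length is $m$, then $V_j(j)\ge c^{-2m}$, so $z$ can be taken of length $O(m+1)$. There are at most $N$ groups, so all total lengths are $O(1/\varepsilon)$.

If $i$ and $j$ are in the same group, \eqref{eq:pieces} follows factor by factor as in Theorem~\ref{thm:state}, since all factors are positive. Otherwise it follows from the piece of $i$ of the second or third kind that belongs to $j$, since all other factors are at most $1$.

\emph{Step 2: the openings.} Let $\rho_i$ be the deterministic responder that always returns a most likely next observation under $M_i$. Apply Lemma~\ref{lem:codes} to these responders with $o_0=o^*$. Let $h_i$ be the word of length $d+1$ obtained by playing $\alpha_i$ against $\rho_i$. Write $p_i(w)=b_iM_i[w]\one$, and let $\lambda_i>0$ be the probability of $o_0=o^*$ in $M_i$. Then
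\[
p_i(h_i)\ge\lambda_i|O|^{-d},\qquad p_i(h_j)\le\lambda_i\quad\text{for all }j .
\]

\emph{Step 3: the goal.} Form a word $W_i$ by appending the pieces of $i$ to $h_i$ one at a time. Before each piece, insert the word $u$ that Lemma~\ref{lem:structure}(a) provides for $x=b_iM_i[X]$, where $X$ is the word built so far. The result has length $O(1/\varepsilon)$, and this defines $C$. For $j\ne i$, submultiplicativity and \eqref{eq:pieces} give
\[
p_i(W_i)\ge\lambda_i|O|^{-d}B^{-N^2}V_i(i)>R\,\lambda_iV_i(j)\ge R\,p_i(W_j).
\]

Let $\xi=\bigvee_jW_j$. In $M_i$, a policy produces a word $w$ with probability $p_i(w)$ times the product of its action probabilities along $w$. So the optimal value of $\xi$ is at least $p_i(W_i)$. Let $x_i$ be the product of the action probabilities of $\pi_\xi$ along $h_i$. This is the probability that $\pi_\xi$ begins with $\alpha_i$ against $\rho_i$. By compatibility, \eqref{eq:key} holds with $p_i(W_j)$ in place of $v_i(T_j)$. Hence $x_i>\theta$ for every $i$, contradicting Lemma~\ref{lem:codes}.
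\end{proof}

If $c$ is unknown, the estimator can let it grow slowly with $n$. For any prescribed $\omega(n)\to\infty$, this gives error at most $\omega(n)\ell/n$ in each environment once $n$ is large enough.

We can now say which features of the hidden dynamics a stochastic agent reveals, as asked in \cite{cifuentes}.

\begin{corollary}
Let $\delta<\frac12$. Suppose that $(P,\Omega)$ is known to lie in a closed set $\mathcal K$ of pairs from $\class_c$ on a fixed state set, and that the initial distribution is unknown. Consider agents that are $\delta$-optimal for $\Phi_{n,2}$.
\begin{enumerate}
\item[(a)] A continuous function $f:\mathcal K\to\mathbb R$ can be estimated with worst-case error tending to $0$ as $n\to\infty$ if and only if $\mu_M=\mu_{M'}$ implies $f(M)=f(M')$ on $\mathcal K$.
\item[(b)] If $\Omega$ is the same throughout $\mathcal K$ and the vectors $\Omega(\cdot|s)$ are linearly independent, then $P$ can be estimated with error $O(1/n)$.
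\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:obs} is unchanged if candidates are restricted to $\mathcal K$. It then returns a single $\hat M$ from $\mathcal K$.

(a) Each $\mu_M(w)$ is continuous on the compact set $\mathcal K$. If the error of $f(\hat M)$ does not tend to $0$, a convergent subsequence gives two environments with equal stationary laws and different values of $f$. Conversely, start two such environments from their stationary distributions. Every policy then has the same success probability in both on every observation goal, so they have the same $\delta$-optimal agents.

(b) View $\Omega$ as an $\states\times O$ matrix, which has a right inverse. For fixed $a,a'$, the matrix $(\mu_M(oao'a'))_{o,o'}$ equals $\Omega^{\mathsf T}\operatorname{diag}(b_M^*)P_a\Omega$. So we obtain $\operatorname{diag}(b_M^*)P_a$ up to $O(1/n)$. By compactness the entries of $b_M^*$ are bounded away from $0$, and normalizing the rows gives $P_a$ up to $O(1/n)$.
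\end{proof}

Part (b) covers, for instance, the sensor of \cite[Example 6]{cifuentes}, which reports either the true state or a failure.

\subsection{Optimality of the list length, the width and the rate}

In each part of the next theorem a single agent is $\delta$-optimal in several environments, so an estimator must return the same list for all of them.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$ and $A\ge2$.
\begin{enumerate}
\item[(a)] One agent is $\delta$-optimal for all goals in the $K$ fully observable coin environments $M_{i/(K+1)}$, $1\le i\le K$. Hence lists with fewer than $K$ members have worst-case error at least $\frac1{2(K+1)}$ at every depth.
\item[(b)] Let $d\ge1$ and $m\ge2$. One agent is $\delta$-optimal for all goals in $m^d$ distinct deterministic, fully observable environments with $|O|=dm$. Hence lists with fewer than $(|O|/d)^d$ members have worst-case error at least $\frac12$ at every depth.
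\item[(c)] One agent is $\delta$-optimal for all $\Phi_{n,K}$ in every environment whose transitions do not depend on the action.
\item[(d)] There is $\kappa=\kappa(\delta,A)>0$ such that, for every $n$, one agent is $\delta$-optimal for $\Psi_n$ in all blind coin environments $M_p$ with $|p-\frac12|\le\kappa/n$. The same holds for disjunctions of words of length at most $n$ in the fully observable coin environments. Hence lists with $k$ members have worst-case error at least $\kappa/(kn)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A goal is a reachability objective in the product of the environment with a finite automaton. In a finite, fully observable process such an objective has an optimal policy \cite[Chapter 10]{baier}. For each goal, take the mixture of optimal policies for the $K$ environments, as in Example~\ref{ex:mix}. In each of them it attains at least a fraction $1/K\ge1-\delta$ of the optimum. In a shorter list, one member has to serve two different values of $p$.

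(b) Let $\states=\mathbb Z_d\times\mathbb Z_m$, with initial state $(0,0)$, and fix an action $a^*$. For $y\in(\mathbb Z_m)^d$, let action $a$ send $(j,x)$ to
\[
\big(j+1,\ x+y_j+\one[a=a^*]\big).
\]
In $d$ steps the second coordinate can be shifted by $\sum_jy_j$ or by $1+\sum_jy_j$. These shifts generate $\mathbb Z_m$, so the environment is communicating. For each goal and each $y$, fix an action sequence that achieves the goal, if there is one. The agent plays $d$ uniformly random actions, reads $y$ from the transitions it has seen, and follows the sequence fixed for $y$ from time $d$ on. With probability $A^{-d}\ge1-\delta$, its random actions agree with the beginning of that sequence. Kernels for distinct $y$ differ by $1$ in some entry.

(c) The agent picks one of the at most $K$ words uniformly and plays its actions. The observations do not depend on the actions, so it succeeds with probability at least the average of the optimal values of the words. The optimal value of the disjunction is at most their sum.

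(d) We begin with the blind case, and consider only $p\in[\frac13,\frac23]$. Let $\zeta=\delta/5$ and fix $\psi\in\Psi_n$. A blind policy is a random choice of an infinite action sequence $\alpha$. Let $u_p(\alpha)$ be the success probability of $\alpha$ in $M_p$, and let $V_p=\sup_\alpha u_p(\alpha)$. We may assume that some run starting at $0$ satisfies $\psi$. Deleting the steps that a satisfied disjunct skips while waiting for a $\Diamond$ gives a run that satisfies this disjunct by time $n$. Hence $V_p\ge3^{-n}$.

Fix $\alpha$, and check a disjunct while reading the state $s_t$ ($t\ge1$) only when it is needed to decide whether $(s_t,a_t)\in V$. Each newly read state ends the current basic goal with probability at least $\frac13$. So the probability of reading more than $Jn$ states is at most
\[
\Pr\big(\mathrm{Bin}(Jn,\tfrac13)\le n\big)\le2^n(5/6)^{Jn}.
\]
There are at most $(3\cdot4^A+1)^n$ sequential goals of length at most $n$. For a large enough integer $J=J(\zeta,A)$, the probability that any of them reads more than $Jn$ states is therefore at most $\zeta3^{-n}\le\zeta V_p$.

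The states of $M_q$ can be obtained from those of $M_p$ by flipping each one independently, with conditional probability at most $3|p-q|$. A satisfied disjunct stays satisfied if none of the states it reads is flipped. So for $|p-q|\le\zeta/(3Jn)$,
\[
u_q(\alpha)\ge(1-\zeta)\big(u_p(\alpha)-\zeta V_p\big).
\]
Let $\kappa=\zeta/(3J)$, and choose $\alpha$ with $u_{1/2}(\alpha)\ge(1-\zeta)V_{1/2}$. For $|q-\frac12|\le\kappa/n$, the last display gives both $u_q(\alpha)\ge(1-\zeta)(1-2\zeta)V_{1/2}$ and $V_{1/2}\ge(1-\zeta)^2V_q$. Thus $u_q(\alpha)\ge(1-5\zeta)V_q=(1-\delta)V_q$.

Now consider words of length at most $n$ in the fully observable case. Under any policy, the probability of a disjunction of such words in $M_q$ is between $1-2\kappa$ and $e^{2\kappa}$ times its probability in $M_{1/2}$. So an optimal policy for $M_{1/2}$ attains in $M_q$ at least a fraction $(1-2\kappa)e^{-2\kappa}\ge1-4\kappa\ge1-\delta$ of the optimum.

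Finally, if $k$ intervals of radius $r$ cover an interval of length $2\kappa/n$, then $r\ge\kappa/(kn)$.
\end{proof}

These bounds also apply to the distances used in Theorem~\ref{thm:obs}, for $c$ large enough that $\class_c$ contains the examples. Fully observable coin environments satisfy $\dist_1(M_p,M_q)=|p-q|$. The environments in (b) have uniform stationary distributions, so any two of them satisfy $\dist_2\ge1/d$.

\section{Conclusion}\label{sec:conc}

We have described what a stochastic general agent reveals about its environment for every regret bound $\delta<1$. The value $\delta=\frac12$ in Theorem~\ref{thm:old} is the first of a sequence of thresholds $1-1/k$. As long as $\delta<1-1/A$, crossing each of them lets the agent hedge over exactly one more environment. Beyond that point the agent can also learn from its first $d$ transitions, and the number of environments becomes $\Theta(|O|^d)$ for fixed $\delta$ and $A$. In all cases one model in the list has error $O(1/n)$, and for $\delta>0$ this rate cannot be improved.

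The same list lengths and rate hold when goals mention only observations and must be met within $n$ steps. What is recovered then is the stationary law of the observations, together with those features of the hidden dynamics that this law determines.

Several questions remain. For $d\ge1$ we know the optimal list length only up to a factor depending on $\delta$ and $A$, and our error bound grows with $|O|$. The constant in Theorem~\ref{thm:obs} depends on $c$, and we have not made it explicit. Finally, our estimators use finitely many exact queries, but we have not shown that the list can be computed efficiently.

\begin{thebibliography}{99}

\bibitem{baier} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{charikar} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem{cifuentes} S.~Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.

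\bibitem{devroye} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{goyal} K.~Goyal and S.~Yadav. From goal competence to predictive world models in POMDPs. arXiv:2612.45693.

\bibitem{kiefer} S.~Kiefer and A.~P.~Sistla. Distinguishing hidden Markov chains. In \emph{LICS}, 2016. arXiv:1507.02314.

\bibitem{kuhn} H.~W.~Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem{lu} Y.~Lu, Y.~Wu, X.~Lu and T.~Li. World models in pieces: Structural certification for general agents. In \emph{ICML}, 2026. arXiv:2606.24842.

\bibitem{nayebi} A.~Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. In \emph{UAI}, 2026. arXiv:2603.02491.

\bibitem{richens} J.~Richens, D.~Abel, A.~Bellot and T.~Everitt. General agents contain world models. arXiv:2506.01622. Conference version: General agents need world models, \emph{ICML}, 2025.

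\end{thebibliography}

\end{document}
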